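# The Sample Complexity of Noisy Gradient Descent on Two-layer Networks at Every Output Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Cao, Gu and Zhang (2020) study infinitely wide two-layer networks with output scale $\alpha$, trained to equilibrium by noisy gradient descent with weight decay. They show that $O(D)$ examples suffice to learn any teacher at $\chi^2$-divergence $D$ from the Gaussian initialization. We determine how far this bound can be improved. Let $K=\log(1+D)$. For the tanh activation, the worst-case sample complexity is $\Theta(K^2+\alpha K)$ for all $1\le\alpha\le e^{c\sqrt K}$, and as $\alpha$ grows it saturates at $\exp(\Theta(\sqrt K\log K))$. So the dependence on $D$ is subpolynomial at every scale, but it cannot be made polylogarithmic. For the worst activation allowed by their assumptions, $D^{1-o(1)}$ examples are necessary. The lower bounds concern the classification error and hold however the weight decay is tuned.

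## 1 Introduction

Multiplying the output of a wide network by a large factor $\alpha$ moves it from the mean-field regime (Mei et al., 2018) to the kernel regime (Jacot et al., 2018; Chizat et al., 2019). Chen et al. (2020) showed that the fast optimization of the kernel regime survives gradient noise and weight decay. They also bounded the test error of the equilibrium by $O(\sqrt{D/n})$, where $n$ is the sample size and $D$ is the $\chi^2$-divergence of a teacher's weights from the initialization.

This bound does not depend on the input dimension, but $D$ is usually very large: shifting the initialization by a vector $v$ already gives $D=e^{|v|^2}-1$. The bound also does not depend on $\alpha$, so it cannot show what is lost on the way to the kernel regime. We therefore ask:

> *How many examples does the trained network need, as a function of the $\chi^2$-divergence and the output scale?*

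With $K=\log(1+D)$, our contributions are as follows.

- **A subpolynomial bound, and its optimality.** For tanh networks, $\exp(O(\sqrt K\log K))=D^{o(1)}$ examples suffice at every scale. For large $\alpha$, $\exp(\Omega(\sqrt K\log K))$ are necessary.

- **The cost of the output scale.** Up to $\alpha=K$ the network needs $\Theta(K^2)$ examples, which is optimal among all learners. From there to $\alpha=e^{c\sqrt K}$ it needs $\Theta(\alpha K)$. The intuition is that copying the teacher with a $1/\alpha$ fraction of the neurons costs $K/\alpha$ in KL-divergence, while memorizing the sample costs $n/\alpha^2$. We give a distribution on which the network memorizes for as long as this is the cheaper option, up to a constant factor.

- **Near-optimality of the original bound for general activations.** Under the smoothness assumption of Chen et al. alone, $D$ cannot be replaced by $D^{1-c}$ for any $c>0$.

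**Notation.** We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure in any dimension, and $Z$ for a standard normal variable. For a measure $q$, the inner product and norm of $L^2(q)$ are $\langle\cdot,\cdot\rangle_q$ and $\|\cdot\|_q$. The subscript $S$ refers to the empirical measure of the sample. We set $D_2(p)=\log(1+D_{\chi^2}(p\|\gamma))$. The symbol $\tilde\Theta$ hides logarithmic factors.

## 2 Related Work

The closest work is Chen et al. (2020), whose estimator and teacher class we keep. Later generalization bounds for entropy-regularized mean-field networks include those of Suzuki et al. (2023), Aminian et al. (2023), Takakura and Suzuki (2024) and Shang et al. (2026). Vaintrob and Hänni (2026) characterize polynomial learnability at the mean-field scale. Woodworth et al. (2020) and Yeom et al. (2026) study the effect of scale for noiseless gradient flow. Rubin et al. (2025) predict sample complexities heuristically, by comparing the cost of kernel-like solutions with that of specializing a few neurons. Our intuition above is of the same kind. We know of no earlier lower bound, and no subpolynomial upper bound uniform in $\alpha$, for the $\chi^2$ class.

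Shalev-Shwartz et al. (2011) and Goel et al. (2017) approximate sigmoids with weight norm $W$ by kernel functions of norm $e^{\tilde O(W)}$. Our Lemma 5.2 is an analogue. Their results do not give it, because our teachers have weights of norm about $\sqrt d$ with $d$ arbitrary.

Our lower bounds borrow two known ideas. Oscillating targets such as parities are hard for kernels (Daniely and Malach, 2020), and nearly orthogonal feature components act as a ridge penalty (Ghorbani et al., 2021). The new work lies in controlling a network that is free to learn features, for the 0-1 loss and for all regularization strengths.

## 3 Problem Setting and Preliminaries

The activation $h$ satisfies $|h|,|h'|\le1$, and we write $h_x(\theta)=h(\theta^\top x)$. For $\alpha\ge1$ and a distribution $p$ of $(\theta,u)\in\mathbb R^{d+1}$, the network and the energy functional are
$$
f(p,x)=\alpha\,\mathbb E_p[u\,h_x(\theta)],\qquad Q(p)=\mathbb E_S\big[(f(p,x)-y)^2\big]+\lambda D_{\rm KL}(p\|\gamma).
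$$
Here $S$ consists of $n$ i.i.d. examples from $\mathcal D$, and $\lambda>0$. In the infinite-width, continuous-time limit, noisy gradient descent with weight decay is the Wasserstein gradient flow of $Q$. As in the generalization theorem of Chen et al., we study the minimizer $p^*$ of $Q$. Its error is
$$\mathrm{err}(p^*)=\mathbb P_{\mathcal D}(y f(p^*,x)\le0).$$

Let $\mathcal C_h(K)$ be the class of distributions on $\{|x|\le1\}\times\{\pm1\}$, in any dimension, whose labels satisfy
$$
y=\mathbb E_{p_{\rm true}}[u\,h_x(\theta)]\quad\text{for some } p_{\rm true}\text{ with } D_2(p_{\rm true})\le K .
$$
We always take $K\ge1$. Chen et al. call an activation smooth when $h,h',h'',h'''$ and $(zh'(z))'$ are bounded by absolute constants. For such $h$ and $\lambda\le\alpha^2/n$, their bound reads $\mathrm{err}(p^*)=O(\sqrt{e^K/n})$ at fixed confidence.

For fixed $\epsilon\in(0,1/2)$, the *sample complexity* $n_h^*(K,\alpha)$ is the least $n_0$ with the following property. For each $n\ge n_0$, some choice of $\lambda$, possibly depending on $S$, gives $\mathrm{err}(p^*)\le\epsilon$ with probability at least $1/2$ for every $\mathcal D\in\mathcal C_h(K)$.

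We often use the Donsker–Varadhan inequality
$$
\mathbb E_pX\le D_{\rm KL}(p\|\gamma)+\log\mathbb E_\gamma e^X. \tag{1}
$$
We also use that $D_{\rm KL}(p\|\gamma)\le D_2(p)$, that $D_2$ is additive over products, and that $e^{D_2}$ is convex. Finally, $D_2(N(m,v))\le m^2+\frac12\log(1/v)$ for $0<v\le1$.

## 4 Main Results

### 4.1 Generalization Bounds

The first bound is a routine extension of the argument of Chen et al., and we claim no novelty for it. We state it because we will show that it is tight.

**Theorem 4.1.** Let $\mathcal D\in\mathcal C_h(K)$ and $\lambda\le\alpha^2/n$. With probability at least $1-\delta$,
$$
\mathrm{err}(p^*)\le10\sqrt{\frac{\min\{K^2+\alpha K,\ e^K\}}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

For tanh, the term $e^K$ can be replaced by a much smaller one.

**Theorem 4.2.** There is an absolute constant $C$ such that the following holds. Let $h=\tanh$, $\mathcal D\in\mathcal C_h(K)$, $\alpha\ge1$, $\lambda=\alpha^2/n$ and $\epsilon\in(0,1/2)$. If $n\ge(K/\epsilon)^{C\sqrt K}$, then with probability at least $1-\delta$,
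$$
\mathrm{err}(p^*)\le\epsilon+\sqrt{\log(1/\delta)/(2n)} .
$$

### 4.2 Lower Bounds

**Theorem 4.3.** For every $\epsilon\in(0,1/2)$ there is $c>0$ such that the following holds for $K,n\ge1/c$. Suppose one of these conditions is met:

- **(a)** $h=\tanh$, $\alpha\ge K$, and $K/c\le n\le c\min\{\alpha K,\ e^{c\sqrt K}\}$.
- **(b)** $h=\tanh$ and $n\le c\min\{\alpha/\log^2K,\ e^{c\sqrt K\log K}\}$.
- **(c)** $h=h_K$ and $n\le c\min\{\alpha/K,\ e^{K-4K^{3/4}}\}$. Here $h_K$ is an explicit smooth activation whose smoothness constants do not depend on $K$.

Then there is $\mathcal D\in\mathcal C_h(K)$, with inputs on the unit sphere, such that with probability at least $0.99$,
$$\mathrm{err}(p^*)>\epsilon\quad\text{for all }\lambda>0\text{ simultaneously}.$$

The errors in this theorem are strict sign errors, so our convention on ties plays no role. Part (c) with $\alpha\ge e^K$ shows that $D^{1-o(1)}$ examples can be necessary. For small $\alpha$, the obstruction applies to every learner.

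**Proposition 4.4.** For every $\epsilon\in(0,1/2)$ there is $c>0$ such that, if $K\ge1/c$ and $n\le cK^2$, every learning algorithm has error above $\epsilon$ with probability at least $0.99$ on some $\mathcal D\in\mathcal C_{\tanh}(K)$.

**Corollary 4.5.** Fix $\epsilon\in(0,1/2)$. For some $c>0$ and all large $K$, with constants depending only on $\epsilon$:

| Output scale | $n^*_{\tanh}(K,\alpha)$ |
|---|---|
| $1\le\alpha\le K$ | $\Theta(K^2)$ |
| $K\le\alpha\le e^{c\sqrt K}$ | $\Theta(\alpha K)$ |
| $e^{c\sqrt K}\le\alpha\le e^{c\sqrt K\log K}$ | $\tilde\Theta(\alpha)$ |
| $\alpha\ge e^{c\sqrt K\log K}$ | $\exp(\Theta(\sqrt K\log K))$ |

The upper bounds come from Theorem 4.1 in the first three rows and from Theorem 4.2 in the last. The lower bounds come from Proposition 4.4 in the first row, Theorem 4.3(a) in the second, and Theorem 4.3(b) in the others. In the third row, note that $K=O(\log^2\alpha)$.

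## 5 Proof of the Main Results

This section derives the theorems from a sequence of lemmas, all proved in Appendix A.

### 5.1 Proof of Theorems 4.1 and 4.2

**Step 1: Small energy implies small error.** The following lemma extends the Rademacher bound of Chen et al., which builds on Meir and Zhang (2003), beyond KL radius $1/2$.

**Lemma 5.1.** Let $\lambda\le\alpha^2/n$, and let $M>0$ be a number such that $\min Q\le\lambda M$ for every sample. With probability at least $1-\delta$,
$$
\mathrm{err}(p^*)\le 5\alpha(\sqrt M+M)/\sqrt n+\sqrt{\log(1/\delta)/(2n)} .
$$

**Step 2: Every tanh teacher is close to a kernel function of small norm.** Adding Gaussian noise to the teacher's weights greatly reduces its $\chi^2$-divergence, but blurs its output. We undo the blur by extrapolating from many large noise levels to noise level zero, in the spirit of Richardson extrapolation.

**Lemma 5.2.** Let $h=\tanh$, $D_2(p)\le K$, $\eta\in(0,1)$ and $m=\lceil\log(3\sqrt K/\eta)\rceil$. There is a function $v(\theta)$ with
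$$
\|v\|_\gamma\le3\sqrt K\,e^{34m\sqrt K},\qquad \sup_{|x|\le1}\big|\langle v,h_x\rangle_\gamma-\mathbb E_p[u\,h_x]\big|\le\eta .
$$

*Proof of Theorem 4.1.* As in Chen et al., the mixture $(1-1/\alpha)\gamma+p_{\rm true}/\alpha$ has zero loss. Its KL-divergence is at most $K/\alpha$ by convexity. It is also at most the $\chi^2$-divergence of the mixture, which is below $e^K/\alpha^2$.

With $M=K/\alpha$, the first term in Lemma 5.1 is $5(\sqrt{\alpha K}+K)/\sqrt n$. This is at most $10\sqrt{(K^2+\alpha K)/n}$. If $\alpha\le e^{K/2}$, it is also at most $10\sqrt{e^K/n}$, because $K\le e^{K/2}$. If $\alpha>e^{K/2}$, the choice $M=e^K/\alpha^2\le1$ gives that bound. ∎

*Proof of Theorem 4.2.* If $\alpha^2<n$, the first term in Theorem 4.1 is at most $10(K^2/n+K/\sqrt n)^{1/2}\le\epsilon$.

Now suppose $\alpha^2\ge n$. Apply Lemma 5.2 to $p_{\rm true}$ with $\eta=\epsilon/15$. For large $C$ we have $n\ge\|v\|_\gamma^2/\eta^2$. Let $\hat p$ be the law of $\theta\sim\gamma$ and $u\mid\theta\sim N(v(\theta)/\alpha,1)$. Then $f(\hat p,x)=\langle v,h_x\rangle_\gamma$ and $D_{\rm KL}(\hat p\|\gamma)=\|v\|_\gamma^2/(2\alpha^2)$, so $Q(\hat p)\le2\eta^2$. Lemma 5.1 applies with $M=2\eta^2n/\alpha^2\le1$, and its first term is at most $10\sqrt2\,\eta\le\epsilon$. ∎

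### 5.2 Proof of Theorem 4.3 and Proposition 4.4

**Step 1: The form of the minimizer.** We use the following version of the known Gibbs characterization (Mei et al., 2018; Nitanda et al., 2022).

**Lemma 5.3.** Let $\tau=\lambda n/(2\alpha^2)$. The minimizer $p^*$ exists and is unique. There is $a\in\mathbb R^n$ such that, with
$$g=\sum_ia_ih_{x_i},\qquad \Xi=\mathbb E_\gamma e^{g^2/(2\alpha^2)},\qquad dq=\Xi^{-1}e^{g^2/(2\alpha^2)}d\gamma,$$
we have $f(p^*,x)=\langle g,h_x\rangle_q$ and $y_i-f(p^*,x_i)=\tau a_i$. Moreover,
$$
\|g\|_\gamma\le\|g\|_q,\qquad D_{\rm KL}(q\|\gamma)+\log\Xi=\|g\|_q^2/(2\alpha^2).
$$

**Step 2: Distributions that are easy to memorize.** A *core* is an orbit $\mathcal Z$ of a finite group $\Gamma$ of orthogonal maps, with $|z|^2=1-\sigma^2$ for some $\sigma\in(0,1)$. It carries a nonconstant labeling $y:\mathcal Z\to\{\pm1\}$ such that $y(Oz)=\chi(O)y(z)$ for all $O\in\Gamma$, for some signs $\chi(O)$. The labels are therefore balanced under the uniform measure $\nu$ on $\mathcal Z$.

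Put $\bar y=1/2-\epsilon$ and $d\mu=(1+\bar y y)\,d\nu$. Then $\mathbb E_\mu y=\bar y$ and $\mu(y=-1)=\frac14+\frac\epsilon2>\epsilon$. The *padded distribution* draws $z\sim\mu$ and an independent uniform $J\in\{1,\dots,n^3\}$, and outputs
$$x=(z,\sigma e_J),\qquad y=y(z).$$
Split $\theta=(w,\xi)$ accordingly. Let $H(t)=\mathbb E\,h(t+\sigma Z)$, and define
$$
\phi_z(w)=H(w^\top z),\qquad \bar\phi=\mathbb E_\nu\phi_z,\qquad \psi=\mathbb E_\nu[y\phi_z].
$$
Thus $\psi(w)$ is the correlation of one neuron with the labels.

**Lemma 5.4.** Let $\pi$ be a law of $w$ with $\rho=\mathbb E_\pi\psi\ne0$. Then the padded distribution belongs to $\mathcal C_h(D_2(\pi)+\rho^{-2})$.

**Step 3: Conditions under which the network memorizes.** Define
$$k_0=\|\bar\phi\|_\gamma^2,\qquad \beta=\|h_x-\phi_z\|_\gamma^2,\qquad A=n/\beta .$$
The number $\beta\le1$ does not depend on $x=(z,\sigma e_J)$. Let $\mathcal H$ be the space of functions $z\mapsto\langle v,\phi_z\rangle_\gamma$ on $\mathcal Z$, normed by the least possible $\|v\|_\gamma$.

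**Lemma 5.5.** Consider a sequence of activations, cores and scales with $n\to\infty$, $k_0=\Omega(1)$ and $\beta=\Omega(\sigma^2)$. Assume one of the following.

- **(I)** $|\mathcal Z|^2=o(n)$, $A=o(\alpha^2)$, and for some $T>0$,
$$\frac AT\Big(\frac A{\alpha^2}+\log\mathbb E_\gamma e^{T\psi^2}\Big)=o(1).$$
- **(II)** $A=o(\alpha)$, $A\|\psi\|_\gamma^2=o(1)$, and for some $B$ with $B\log(2|\mathcal Z|)=o(n)$,
$$\|U\|_\infty^2\le B\big(\|U\|_\mu^2+\|U\|_{\mathcal H}^2/A\big)\quad\text{for all }U\in\mathcal H. \tag{2}$$

Then, with probability $1-o(1)$ over the sample, $\inf_{\lambda>0}\mathbb P_{\mathcal D}(f(p^*,x)>0)\ge1-o(1)$.

In words, the network predicts the majority label on almost every test point.

**Step 4: Three cores.** Each core below satisfies $k_0=\Omega(1)$ and $\beta=\Omega(\sigma^2)$, as the proofs also verify.

**Lemma 5.6 (circle).** Let $h=\tanh$, let $N\ge3$ be odd, and let $\sigma^2=1/3$. Take the $2N$ points $(1,\cos\frac{\pi j}N,\sin\frac{\pi j}N)/\sqrt3$ with labels $(-1)^j$. The padded distribution is in $\mathcal C_h(31N^2)$. For $T=N^4/200$,
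$$T^{-1}\log\mathbb E_\gamma e^{T\psi^2}\le2(2/3)^{N/2}.$$

**Lemma 5.7 (cube).** Let $h=\tanh$, let $k$ be large and odd, and let $\sigma=10/\log k$. Take the points $(\sqrt{1/2-\sigma^2},\ s/(2\sqrt k))$ for $s\in\{\pm1\}^{2k}$, with labels $s_1\cdots s_k$. The padded distribution is in $\mathcal C_h(O(k^2/\log^2k))$. Moreover $\|\psi\|_\gamma^2\le(2k+1)4^{-k}$, and (2) holds with $B=O(e^{0.4k}+Ae^{-\sigma^2k/10})$.

**Lemma 5.8 (two points).** Fix a $C^\infty$ nondecreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For large $R$, let $\sigma=1/R$ and
$$h(t)=\tfrac12e^{-t^2/2}+\tfrac12\varphi\big((t-R)/\sqrt R\big).$$
This activation is smooth uniformly in $R$. Take the points $\pm\sqrt{1-\sigma^2}\in\mathbb R$, labeled by their signs. The padded distribution is in $\mathcal C_h(R^2/2+2R^{3/2})$, and $\|\psi\|_\gamma^2\le e^{-R^2/2}$.

*Proof of Theorem 4.3.* Suppose that one of the three parts fails for arbitrarily small $c$. This gives a sequence of counterexamples with $c\to0$ and $K,n\to\infty$. We will find padded distributions in $\mathcal C_h(K)$ that satisfy Lemma 5.5 along this sequence. With probability $1-o(1)$, their error is then at least $\frac14+\frac\epsilon2-o(1)>\epsilon$ for all $\lambda$, which is a contradiction.

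(a) Use the circle with the largest odd $N$ such that $31N^2\le K$. Then $|\mathcal Z|^2=O(K)=o(n)$ and $T=\Theta(K^2)$. Since $A=O(n)=o(\alpha K)$ and $K\le\alpha$, both $A/\alpha^2$ and $A^2/(\alpha^2T)$ tend to zero. Since $A\le e^{o(N)}$, so does $A(2/3)^{N/2}$. Thus (I) holds.

(b) Use the cube with odd $k$ such that $2^k\le n<2^{k+2}$. Then $k=o(\sqrt K\log K)$, so $k^2/\log^2k=o(K)$. Also $A=O(n\log^2k)=o(\alpha)$, and $A\|\psi\|_\gamma^2=o(1)$. Finally $Bk=o(n)$, because $e^{0.4}<2$ and $\sigma^2k/10=10k/\log^2k$. Thus (II) holds.

(c) Let $h_K$ be the activation of Lemma 5.8 with $R^2/2+2R^{3/2}=K$. Then $R^2/2\ge K-3.4K^{3/4}$ and $A=O(nK)$. Hence $A=o(\alpha)$ and $A\|\psi\|_\gamma^2=o(1)$. On two points, (2) holds with $B=O(1)$. Thus (II) holds. ∎

*Proof of Proposition 4.4.* Let $x$ be uniform on $e_1,\dots,e_d$, with any label vector $y\in\{\pm1\}^d$. Put $t=d^{-1/4}$ and $b=\mathbb E\tanh(t+Z)=\Omega(t)$. The teacher $N(ty,I_d)\otimes N(1/b,1)$ produces these labels, and has $D_2\le dt^2+b^{-2}=O(\sqrt d)$. So all labelings lie in $\mathcal C_{\tanh}(K)$ for some $d=\Omega(K^2)$.

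For uniformly random labels, the number of points that a learner misclassifies stochastically dominates $\mathrm{Bin}(d-n,1/2)$. If $n\le(1/2-\epsilon)d$ and $d$ is large, this exceeds $\epsilon d$ with probability at least $0.99$. Averaging gives a fixed labeling with the same property. ∎

## 6 Conclusion

The $\chi^2$ bound of Chen et al. is nearly optimal under their assumptions, but far from optimal for tanh. For tanh, the output scale has no statistical cost up to $\alpha=K$. It then has an essentially linear cost, until the sample complexity saturates at $\exp(\Theta(\sqrt K\log K))$.

These are worst-case results for the infinite-width equilibrium, and the hard distributions have dimension polynomial in $n$. We have not determined the constant in the exponent, or whether early stopping can avoid the linear cost. We also do not know whether Theorem 4.2 persists as $\lambda\to0$.

## Appendix A: Proof of Lemmas in Section 5

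### A.1 Proof of Lemma 5.1

Let $W=n^{-1/2}\sum_i\varepsilon_ih_{x_i}$, with independent random signs $\varepsilon_i$. For $0<t^2\le1/2$, inequality (1), Jensen's inequality and Hoeffding's lemma give
$$
t\,\mathbb E_\varepsilon\sup_{D_{\rm KL}(p\|\gamma)\le M}\mathbb E_p[uW]\le M+\log\mathbb E\,e^{t^2Z^2/2}\le M+t^2 .
$$
Taking $t=\min\{M,1/2\}^{1/2}$ bounds the Rademacher complexity of this KL ball by $\mathfrak R=2\alpha(\sqrt M+M)/\sqrt n$.

The minimizer lies in the ball, and its training loss is at most $\alpha^2M/n$. The loss $\min\{1,|f-y|\}$ is 1-Lipschitz and dominates the 0-1 loss. The standard Rademacher bound with contraction (Mohri et al., 2018) therefore gives
$$\mathrm{err}(p^*)\le\alpha\sqrt{M/n}+2\mathfrak R+\sqrt{\log(1/\delta)/(2n)}. \qquad∎$$

### A.2 Proof of Lemma 5.2

*Smoothing the teacher.* Let $v_0(\theta)=\int u\,\frac{dp}{d\gamma}(\theta,u)\,d\gamma(u)$, so that $\mathbb E_p[uh_x]=\langle v_0,h_x\rangle_\gamma$. By Cauchy–Schwarz, $\|v_0\|_\gamma^2\le e^K$. By (1) with $X=u^2/4$,
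$$\|v_0\|_{L^1(\gamma)}\le(\mathbb E_pu^2)^{1/2}\le3\sqrt K.$$

For $t>0$, let $\zeta=(1+t)^{-1/2}$ and $P_tv(\theta)=\mathbb E_{\theta'\sim\gamma}\,v(\zeta\theta+\sqrt{1-\zeta^2}\,\theta')$. This operator is self-adjoint on $L^2(\gamma)$. Hypercontractivity (Nelson, 1973) states that $\|P_tv\|_{L^2}\le\|v\|_{L^{1+\zeta^2}}$. Hölder's inequality then gives
$$
\|P_tv_0\|_\gamma\le\|v_0\|_{L^1}^{t/(2+t)}\|v_0\|_{L^2}^{2/(2+t)}\le3\sqrt K\,e^{K/t}. \tag{3}
$$

*The effect on tanh.* We use that the logistic law is a Gaussian scale mixture (Andrews and Mallows, 1974). Let $V^2=\sum_{j\ge1}E_j/(2j^2)$, with independent standard exponentials $E_j$. The characteristic function of $VZ$ is
$$\prod_j\Big(1+\frac{\omega^2}{4j^2}\Big)^{-1}=\frac{\pi\omega/2}{\sinh(\pi\omega/2)},$$
which is that of the density $\frac12\mathrm{sech}^2$. Hence $\tanh z=\mathbb E\,\Psi(z/V)$, where $\Psi(z)=2\mathbb P(Z\le z)-1$.

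We have $\mathbb E_Z\Psi((a+bZ)/V)=\Psi(a/\sqrt{V^2+b^2})$. So, for all $t\ge0$,
$$
P_th_x(\theta)=\mathbb E\,\Psi\bigg(\frac{\theta^\top x}{\sqrt{V^2+t(V^2+|x|^2)}}\bigg)
=\frac2\pi\,\mathbb E\int_0^\infty\frac{\sin(\omega\theta^\top x)}{\omega}\,e^{-V^2\omega^2/2}\,e^{-t(V^2+|x|^2)\omega^2/2}\,d\omega. \tag{4}
$$
Also $V^2\ge(E_1+\dots+E_{2m})/(8m^2)$. This gives $\mathbb EV^{-2m}\le(8m^2)^m\frac{(m-1)!}{(2m-1)!}\le(8m)^m$. By Minkowski's inequality, $\mathbb E(1+V^{-2})^m\le(9m)^m$.

*Extrapolation.* Let $\Lambda=25m^2$, $M=\lceil5m\sqrt K\rceil$ and $t_j=j/(4\Lambda)$. For $r\ge0$, define
$$
\Pi(r)=\mathbb P\big(\mathrm{Bin}(2M,\,1-e^{-r/(4\Lambda)})\le M\big)=\sum_{j=M}^{2M}c_je^{-t_jr}.
$$
Expanding the binomial probabilities gives $\sum_j|c_j|\le\sum_i\binom{2M}i2^i=9^M$. A union bound gives $1-\Pi(r)\le4^M(r/(4\Lambda))^M$. Since $0\le\Pi\le1$ and $M\ge m$, it follows that $0\le1-\Pi(r)\le(r/\Lambda)^m$.

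Insert this in (4) and substitute $s=V^2\omega^2/2$. For $|x|\le1$ we obtain
$$
\Big\|h_x-\sum_jc_jP_{t_j}h_x\Big\|_\infty\le\frac{\mathbb E(1+V^{-2})^m}{\pi\Lambda^m}\int_0^\infty s^{m-1}e^{-s}ds\le\Big(\frac{9m^2}{\Lambda}\Big)^m\le e^{-m}.
$$
Set $v=\sum_jc_jP_{t_j}v_0$. By self-adjointness, the approximation error is at most $\|v_0\|_{L^1}e^{-m}\le\eta$. By (3),
$$\|v\|_\gamma\le3\sqrt K\,9^Me^{4\Lambda K/M}\le3\sqrt K\,e^{34m\sqrt K}. \qquad∎$$

### A.3 Proof of Lemma 5.3

Regard $g$, $\Xi$ and $q$ as functions of $a$. Since $\Xi\ge1$, the smooth function $a^\top y-\frac\tau2|a|^2-\alpha^2\log\Xi$ has a maximizer. At this point, $y_i-\tau a_i=\langle g,h_{x_i}\rangle_q$.

Let $p_a$ be the law of $\theta\sim q$ and $u\mid\theta\sim N(g(\theta)/\alpha,1)$. Then $f(p_a,x)=\langle g,h_x\rangle_q$ and $dp_a/d\gamma=e^{ug/\alpha}/\Xi$. For every $p$ of finite KL-divergence, it follows that
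$$
Q(p)=\frac1n\sum_i\big[(f(p,x_i)-y_i)^2+2\tau a_if(p,x_i)\big]+\lambda D_{\rm KL}(p\|p_a)-\lambda\log\Xi .
$$
Each bracket is minimized when $f(p,x_i)=y_i-\tau a_i$, which $p_a$ achieves. So $p_a$ is the unique minimizer.

The identity for $D_{\rm KL}(q\|\gamma)$ follows from the definition of $q$. Together with Jensen's inequality, it gives $\|g\|_\gamma^2\le2\alpha^2\log\Xi\le\|g\|_q^2$. ∎

### A.4 Proof of Lemma 5.4

Draw independently a uniform $O\in\Gamma$, $w\sim\pi$ and $\xi\sim\gamma$. Given these, draw $u\sim N(\chi(O)/\rho,1)$. Let $p_{\rm true}$ be the law of $((Ow,\xi),u)$. Conditionally on $O$, this law has $D_2\le D_2(\pi)+\rho^{-2}$. By convexity, the same bound holds for $p_{\rm true}$.

The point $z'=O^{-1}z$ is uniform on $\mathcal Z$, and $\chi(O)=y(z)y(z')$. Therefore
$$\mathbb E_{p_{\rm true}}[uh_x]=\rho^{-1}y(z)\,\mathbb E[y(z')\phi_{z'}(w)]=y(z). \qquad∎$$

### A.5 Proof of Lemma 5.5

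Every event and every $o(1)$ term below is independent of $\lambda$. Under either hypothesis, $\iota:=A/\alpha^2=o(1)$ and $\|\psi\|_\gamma=o(1)$. Under (I), the second fact follows from Jensen's inequality.

**Basic estimates.** With probability $1-o(1)$, the sample indices $J_1,\dots,J_n$ are distinct. We work on this event. Take $a,g,q$ from Lemma 5.3, and set
$$F(z)=\langle g,\phi_z\rangle_q,\qquad\Delta_i=h_{x_i}-\phi_{z_i}.$$
A test point has a new index $J$ with probability $1-n^{-2}$. In that case $g$ does not depend on $\xi_J$, so $f(p^*,x)=F(z)$. It thus suffices to prove $\mu(F>0)=1-o(1)$.

Under $\gamma$ and given $w$, the $\Delta_i$ are independent and centered. Hence $\langle g,\Delta_i\rangle_\gamma=\beta a_i$ and $\|g\|_\gamma^2\ge\beta|a|^2$. By transitivity of $\Gamma$,
$$\langle h_x,\bar\phi\rangle_\gamma=\langle\phi_z,\bar\phi\rangle_\gamma=k_0\quad\text{for all }x. \tag{5}$$
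So $\|g\|_\gamma^2\ge k_0(\sum_ia_i)^2$ by Cauchy–Schwarz.

Lemma 5.3 gives $a^\top y=\tau|a|^2+\|g\|_q^2\ge(\tau+\beta)|a|^2$, while $a^\top y\le\sqrt n\,|a|$. With $r=(\tau+\beta)a$, we conclude that
$$
\|r\|_S\le1,\qquad\|g\|_q^2\le\frac n{\tau+\beta}\le A,\qquad(\mathbb E_Sr)^2\le\frac{\tau+\beta}{nk_0}. \tag{6}
$$
In particular, $D_{\rm KL}(q\|\gamma)$ and $\log\Xi$ are at most $\iota/2$. We will also use the decomposition
$$
dq=\Xi^{-1}d\gamma+\kappa\,dq,\qquad\kappa=1-e^{-g^2/(2\alpha^2)}\le\min\{1,|g|/\alpha\}. \tag{7}
$$

**The padding acts as a ridge.** Define $\eta_i$ by $f(p^*,x_i)=F(z_i)+\beta a_i+\eta_i$. By (7),
$$\eta_i=\mathbb E_q[\kappa g\Delta_i]-(1-\Xi^{-1})\beta a_i .$$
By (6), the second term has empirical norm $o(1)$.

For the first term, fix a unit vector $v$ and let $X=(\sum_iv_i\Delta_i)^2/\sigma^2$. Given $w$, the sum is a centered $\sigma$-Lipschitz function of $\xi$. Gaussian concentration therefore gives $\mathbb E_\gamma e^{X/4}\le\sqrt2$. For any $s>0$, applying (1) to $(X-s)_+/4$ yields
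$$
\mathbb E_q[\kappa^2X]\le s\,\mathbb E_q\kappa^2+\mathbb E_q(X-s)_+\le s\iota+2\iota+4\sqrt2\,e^{-s/4}.
$$
This is $o(1)$ for $s=\iota^{-1/2}$. By Cauchy–Schwarz,
$$\Big|\sum_iv_i\mathbb E_q[\kappa g\Delta_i]\Big|=o(\sigma\sqrt A)=o(\sqrt n)$$
uniformly in $v$. Consequently, on the sample,
$$
y-F=r+\eta,\qquad\|\eta\|_S=o(1),\qquad\|F\|_S=O(1). \tag{8}
$$

**From the sample to the population.** We claim that, with probability $1-o(1)$, for all $\lambda$,
$$
\|F-\bar y\|_\mu^2=\|F-\bar y\|_S^2+o(1),\qquad\mathbb E_S[(y-\bar y)F]=o(1). \tag{9}
$$
Note that $\mathbb E_\mu[(y-\bar y)F]=(1-\bar y^2)\,\mathbb E_\nu[yF]$.

*Under (I).* Chebyshev's inequality and a union bound show that, with probability $1-o(1)$, every $z$ has empirical frequency $(1+o(1))\mu(z)$. By (1) and (6),
$$
(\mathbb E_\nu[yF])^2=\langle g,\psi\rangle_q^2\le A\,\mathbb E_q\psi^2\le\frac AT\big(\iota+\log\mathbb E_\gamma e^{T\psi^2}\big)=o(1).
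$$
These two facts and (8) prove (9).

*Under (II).* Give $\mathcal H$ the Hilbert norm $\|U\|_*^2=\|U\|_\mu^2+\|U\|_{\mathcal H}^2/A$. Let $v_z$ represent evaluation at $z$ in this norm. Then $\|v_z\|_*^2\le B$ and $\mathbb E_\mu[v_z\otimes v_z]\preceq I$.

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. If $X_i$ are i.i.d. centered symmetric $m\times m$ matrices with $\|X_i\|\le B$ and $\|\mathbb EX_i^2\|\le B$, then for $0<s\le1$,
$$\mathbb P\Big(\Big\|\frac1n\sum_iX_i\Big\|\ge s\Big)\le2m\,e^{-ns^2/(3B)}.$$
Apply this to the centered operators $v_{z_i}\otimes v_{z_i}$, with $m\le|\mathcal Z|$. Also apply Chebyshev's inequality to $\mathbb E_S[(y-\bar y)v_z]$, whose variance is at most $4B/n$. With probability $1-o(1)$, all $U\in\mathcal H$ then satisfy
$$
\big|\|U\|_S^2-\|U\|_\mu^2\big|\le o(1)\|U\|_*^2,\qquad\big|(\mathbb E_S-\mathbb E_\mu)[(y-\bar y)U]\big|\le o(1)\|U\|_* . \tag{10}
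$$
Let $F_0(z)=\Xi^{-1}\langle g,\phi_z\rangle_\gamma$. By (6) and (7),
$$\|F_0\|_{\mathcal H}^2\le A,\qquad\|F-F_0\|_\infty\le A/\alpha=o(1).$$
By (5), $\|1\|_{\mathcal H}^2\le1/k_0$. So (8) and the first part of (10) show that $F_0$ and $F_0-\bar y$ have bounded $*$-norm. Finally, $|\mathbb E_\nu[yF_0]|\le\sqrt A\,\|\psi\|_\gamma=o(1)$. Now (10) proves (9).

**Strong regularization.** Put $t=\tau/n$. In $L^2(\gamma)$, the population means of $h_x$ and $yh_x$ are $\bar\phi+\bar y\psi$ and $\bar y\bar\phi+\psi$, up to terms of norm at most $n^{-3/2}$. The sample means have variance at most $1/n$. So, with probability $1-o(1)$,
$$
\mathbb E_Sy=\bar y+o(1),\qquad\|\mathbb E_Sh_x-\bar\phi\|_\gamma+\|\mathbb E_S[yh_x]-\bar y\bar\phi\|_\gamma=o(1). \tag{11}
$$
All these functions are bounded, and $q$ is within $o(1)$ of $\gamma$ in total variation by Pinsker's inequality. Hence (5) and (11) also hold in $L^2(q)$, up to $o(1)$.

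Let $\Sigma=\mathbb E_S[h_x\otimes h_x]$, a positive semidefinite operator on $L^2(q)$. Lemma 5.3 says that $(\Sigma+t)g=\mathbb E_S[yh_x]$. We have just shown that $\Sigma\bar\phi=k_0\bar\phi+o(1)$ in $L^2(q)$. With $b=\bar y/(k_0+t)$, this gives $\|(\Sigma+t)(g-b\bar\phi)\|_q=o(1)$, and so $\|g-b\bar\phi\|_q=o(1)/t$. Therefore, uniformly in $z$,
$$F(z)/b=k_0+o(1)\,(1+1/t).$$
It follows that there is a deterministic sequence $t_n\to0$ such that $F>0$ everywhere whenever $t\ge t_n$.

**Weak regularization.** Let $t<t_n$. By (6), (8) and (11), $\mathbb E_SF=\bar y+o(1)$. Moreover,
$$
\beta|a|^2\le\|g\|_q^2=\sum_ia_if(p^*,x_i)=\beta|a|^2+\sum_ia_i(F(z_i)+\eta_i).
$$
Thus $\mathbb E_S[r(F+\eta)]\ge0$, and (8) gives $\mathbb E_S[(y-F)F]\ge-o(1)$. By (9),
$$\mathbb E_SF^2\le\bar y\,\mathbb E_SF+o(1)=\bar y^2+o(1).$$
Hence $\|F-\bar y\|_S=o(1)$, and by (9) also $\|F-\bar y\|_\mu=o(1)$. Since $\bar y>0$ is fixed, $\mu(F>0)=1-o(1)$. ∎

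### A.6 Proof of Lemma 5.6

We begin with two facts that apply to both tanh cores. Let $\hat h_m$ be the normalized Hermite coefficients of tanh. They satisfy $\sum_m\hat h_m^2\le1$ and $\hat h_1=\mathbb E\tanh'(Z)>0$. Mehler's formula gives
$$
\langle\phi_z,\phi_{z'}\rangle_\gamma=\sum_m\hat h_m^2(z^\top z')^m. \tag{12}
$$
In both cores, the first coordinate of $z$ is a constant of at least $1/2$. Gaussian integration by parts then gives
$$k_0\ge\langle\bar\phi,w_1\rangle_\gamma^2\ge\hat h_1^2/4,\qquad \beta\ge\langle h_x-\phi_z,\xi_J\rangle_\gamma^2=\sigma^2\hat h_1^2.$$

*The teacher.* Here $\Gamma$ consists of the rotations by $\vartheta_j=\pi j/N$. For the law of $w$ in Lemma 5.4, take the Gaussian with mean $(0,3\sqrt3N,0)$ and identity covariance. It has $D_2=27N^2$, and
$$\rho=\frac1{2N}\sum_j(-1)^j\,\mathbb E\tanh(3N\cos\vartheta_j+Z).$$
Since $N$ is odd, $\sum_j(-1)^j\,\mathrm{sign}(\cos\vartheta_j)=\pm2$.

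Each $|\cos\vartheta_j|$ equals $\sin\frac{\pi(2l-1)}{2N}\ge\frac{2l-1}N$ for some $1\le l\le\frac{N+1}2$, and each $l$ occurs at most four times. Since $1-\tanh t\le2e^{-2t}$, replacing the expectations by signs changes the sum by at most $8e^2\sum_{l\ge1}e^{-6(2l-1)}<1$. So $|\rho|\ge1/(2N)$, and Lemma 5.4 gives the budget $31N^2$.

*The correlation.* Fix $w$, and let $b(\vartheta)=H(\ell(\vartheta))$, where $\ell(\vartheta)=w^\top(1,\cos\vartheta,\sin\vartheta)/\sqrt3$. The function $\ell$ is monotone on each of two arcs, and $|\ell'|,|\ell''|\le|w|$. Also $|H'|\le1$ and $\int|H''|\le2$. Hence $\int_0^{2\pi}|b''|\le(4+2\pi)|w|$.

Write the alternating sum in terms of second differences:
$$
|\psi(w)|=\frac1{8N}\Big|\sum_j(-1)^j\big(b(\vartheta_{j+1})-2b(\vartheta_j)+b(\vartheta_{j-1})\big)\Big|\le\frac{\pi}{8N^2}\int_0^{2\pi}|b''|\le\frac{5|w|}{N^2}.
$$
Thus $T\psi^2\le|w|^2/8$.

Under $\nu$, the labels are orthogonal to trigonometric polynomials of degree below $N$. Since $|z^\top z'|\le2/3$, equation (12) gives $\|\psi\|_\gamma^2\le(2/3)^N$. Using $e^s-1\le se^s$ and $|\psi|\le1$, we obtain
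$$
T^{-1}\log\mathbb E_\gamma e^{T\psi^2}\le\mathbb E_\gamma[\psi^2e^{|w|^2/8}]\le\|\psi\|_\gamma\big(\mathbb E_\gamma e^{|w|^2/4}\big)^{1/2}\le2(2/3)^{N/2}. \qquad∎
$$

### A.7 Proof of Lemma 5.7

*The teacher.* Here $\Gamma$ consists of the sign changes of $s$. Let $w\sim N(w_*,\sigma^2I_{2k+1})$, where $w_*$ equals $2\sigma\sqrt k$ in the coordinates of $s_1,\dots,s_k$ and zero elsewhere. This law has
$$D_2\le4\sigma^2k^2+(2k+1)\log(1/\sigma)=O(k^2/\log^2k).$$
The preactivation $w^\top z+\sigma\xi_J$ is distributed as $\sigma(s_1+\dots+s_k+\sqrt{2-\sigma^2}\,Z)$.

Equation (4) at $t=0$ reads $\tanh z=\int_0^\infty\sin(\omega z)/\sinh(\pi\omega/2)\,d\omega$. Also $\mathbb E_\nu[y\,e^{i\omega(s_1+\dots+s_k)}]=(i\sin\omega)^k$. Since $k$ is odd,
$$
|\rho|=\frac1\sigma\Big|\int_0^\infty\sin^k\omega\;W(\omega)\,d\omega\Big|,\qquad W(\omega)=\frac{e^{-(2-\sigma^2)\omega^2/2}}{\sinh(\pi\omega/(2\sigma))}.
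$$
The function $W$ is decreasing, and $W(\omega+\pi)\le W(\omega)/2$. So the integrals over successive intervals of length $\pi$ alternate in sign, and each is at most half the previous one in size. Hence
$$
|\rho|\ge\tfrac12W(\pi/2)\int_0^{\pi/2}\sin^k\omega\,d\omega=\Omega\big(k^{-\pi^2/40}\,k^{-1/2}\big)=\Omega(k^{-3/4}).
$$
Thus $\rho^{-2}=O(k^{3/2})$, and Lemma 5.4 gives the stated budget.

*The spectrum.* Expand $\phi_z=\sum_Is_I\hat\phi_I$, where $s_I=\prod_{i\in I}s_i$. We have
$$z^\top z'=\tfrac12-\sigma^2+\tfrac1{4k}\sum_is_is_i'.$$
So (12) shows that the $\hat\phi_I$ are orthogonal in $L^2(\gamma)$, and that $b_I=\|\hat\phi_I\|_\gamma^2$ depends only on $|I|$. Since $\sum_Ib_I\le1$,
$$\|\psi\|_\gamma^2=b_{\{1,\dots,k\}}\le\binom{2k}k^{-1}\le(2k+1)4^{-k}.$$

As a polynomial in the products $s_is_i'$, the function $(z^\top z')^m$ has degree at most $m$. Its coefficients are nonnegative and sum to $(1-\sigma^2)^m$. Therefore $\sum_{|I|>k/10}b_I\le e^{-\sigma^2k/10}$. There are at most $(20e)^{k/10}\le e^{0.4k}$ sets with $|I|\le k/10$.

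Split $U\in\mathcal H$ at degree $k/10$, and apply Cauchy–Schwarz to each part:
$$
\|U\|_\infty^2\le2e^{0.4k}\|U\|_\nu^2+2e^{-\sigma^2k/10}\|U\|_{\mathcal H}^2 .
$$
Since $\nu\le2\mu$, this proves (2) with the stated $B$. ∎

### A.8 Proof of Lemma 5.8

The $j$-th derivative of the step term is $O(R^{-j/2})$ for $j=1,2,3$, and is supported in $[R,R+\sqrt R]$. So $|h|,|h'|\le1$ for large $R$, and $h''$, $h'''$ and $(th'(t))'$ are bounded uniformly in $R$.

Let $z_0=\sqrt{1-\sigma^2}$ and $\Gamma=\{\pm1\}$. We have $k_0\ge(\mathbb Eh(Z))^2\ge1/8$. Also
$$\beta\ge\langle h_x-\phi_z,\,w\xi_J\rangle_\gamma^2=\sigma^2z_0^2\,(\mathbb Eh''(Z))^2,$$
and $\mathbb Eh''(Z)\to-1/(4\sqrt2)$ as $R\to\infty$. Hence $\beta=\Omega(\sigma^2)$.

The even term $\frac12e^{-t^2/2}$ cancels in $\psi(w)=\frac12(H(z_0w)-H(-z_0w))$. Consequently,
$$\|\psi\|_\gamma^2\le\mathbb E_\gamma|\psi|\le\mathbb P(Z>R)\le e^{-R^2/2}.$$
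If $z_0w\ge R+\sqrt R$, then $\psi(w)\ge\frac14\big(\frac12-\mathbb P(\sigma Z>2R)\big)\ge\frac19$. For the law of $w$, take $\gamma$ conditioned on this event. Then $\rho\ge1/9$, and this law has
$$D_2=-\log\mathbb P(z_0Z\ge R+\sqrt R)=R^2/2+R^{3/2}+O(R).$$
Lemma 5.4 completes the proof. ∎
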